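# Universal Coreset Constructions for M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be any family of nonnegative cost functions, such as the squared distances to $k$ centers or to a subspace. An M-estimator replaces the cost $f(p)$ of each point by $\varphi(f(p))$, where $\varphi$ is concave. The Huber, Cauchy and Tukey losses have this form at every scale. We prove that coresets transfer from $\mathcal F$ to all of its M-estimators at once. If every weighted set has $\epsilon$-coresets of size $A\epsilon^{-2}$ for $\mathcal F$, then every set of $n$ points has a single weighted subset of size $A\epsilon^{-2}\,\mathrm{polylog}(A/\epsilon)\log n$ that is an $\epsilon$-coreset for every M-estimator. No geometric or algebraic structure is assumed.

This gives universal coresets of size $\tilde O(k^{3/2}\epsilon^{-2})\log n$ for Euclidean clustering in any dimension, $\tilde O(k\epsilon^{-2})\log n$ for rank-$k$ subspace approximation, and $\tilde O(d\epsilon^{-2})\log n$ for regression. For clustering in an $n$-point metric space we also give a one-pass algorithm that stores $O(\epsilon^{-2}k\log^2 n)$ points, and we show that this is optimal even offline.

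**Keywords and phrases** Coresets, M-Estimators, Clustering, Streaming

## 1 Introduction

A coreset is a small weighted subset of the input that approximates the cost of every candidate solution. For least-squares objectives such as $k$-means, PCA and linear regression, small coresets are well understood. These objectives are sensitive to outliers, and M-estimators repair this by damping large residuals. Each M-estimator has a scale at which the damping begins. The scale is normally estimated from the data, so a summary built while the data arrives should be valid for every scale.

Braverman, Feldman, Lang and Rus [7] treated streaming coresets for many clustering M-estimators with one proof, through a weakened triangle inequality. Their coreset is built for one loss, fixed in advance. Robust regression and robust subspace approximation have been handled by separate arguments that use linear algebra.

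We show that neither a triangle inequality nor linearity is needed. The existence of small coresets for the undamped objective already implies the existence of one small coreset for all of its M-estimators (Theorem 4). The size grows by one factor of $\log n$ and by factors polylogarithmic in the original size. Any bound of order $\epsilon^{-2}$ or larger for $k$-means, in any metric space, is therefore also a bound for Huber, Cauchy and Tukey clustering, up to these factors.

The general theorem is an existence result, and we do not obtain a polynomial-time construction from it. In the setting of [7], clustering in a general metric space, we give a separate and efficient streaming algorithm (Theorem 10). A matching lower bound (Theorem 12) shows that streaming costs only a constant factor there, and that the factor $\log n$ in Theorem 4 is needed.

## 2 Definitions

Let $\mathcal F$ be a family of functions $\mathcal X\to[0,\infty)$. A weighted set $(P,w)$ is a finite multiset $P$ of points of $\mathcal X$ with nonnegative weights. We write
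$$\mathrm{COST}(P,w,f)=\sum_{p\in P}w(p)f(p).$$
For $k$-means in a metric space $(\mathcal X,d)$, the family consists of the functions $p\mapsto d(p,C)^2$ with $1\le|C|\le k$. Logarithms are in base 2, and $\tilde O(x)$ means $x\cdot\mathrm{polylog}(x)$.

**Definition 1.** An *$\epsilon$-coreset* of $(P,w)$ for $\mathcal F$ is a weighted set $(Q,v)$ with $Q\subseteq P$ such that
$$|\mathrm{COST}(Q,v,f)-\mathrm{COST}(P,w,f)|\le\epsilon\,\mathrm{COST}(P,w,f)\quad\text{for all }f\in\mathcal F.$$

**Definition 2.** A *loss* is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. A *universal $\epsilon$-coreset* for $\mathcal F$ is an $\epsilon$-coreset for the family of all $\varphi\circ f$, where $\varphi$ is a loss and $f\in\mathcal F$.

**Lemma 3.** An $\epsilon$-coreset for the truncations $\{\min(f,r):f\in\mathcal F,\ r>0\}$ is universal.

*Proof.* Fix $f$ and $\varphi$, and interpolate $\varphi$ linearly between $0$ and the values of $f$ on $P$. The slopes are nonnegative and nonincreasing. Hence $\varphi\circ f$ agrees on $P$ with a nonnegative combination of truncations. ∎

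Universal coresets also handle trimming. The least cost after discarding total weight $t$ is $\mathrm{TRIM}_t=\sup_{r\ge0}\big(\mathrm{COST}(\min(f,r))-tr\big)$. So for all $f$ and $t$,
$$(1-\epsilon)\,\mathrm{TRIM}_{t/(1-\epsilon)}(P)\le \mathrm{TRIM}_t(Q)\le(1+\epsilon)\,\mathrm{TRIM}_{t/(1+\epsilon)}(P).$$

## 3 Our Techniques

We build the coreset by repeated halving, as in Talagrand [28]. A step selects many points, deletes a random half of them, and doubles the weights of the other half. The step can fail only if the truncated functions realize all patterns of high and low values on some sizable set of points. We call such a set a *cube*. We protect cubes from halving, so we must show that disjoint cubes cover few points.

The only available tool is the coreset hypothesis for $\mathcal F$. Many disjoint cubes ought to form an instance with no small coreset, but there are two obstacles.

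The first is that a function realizing a pattern may be enormous on a few points outside the cube. Truncation hides these values, and without truncation they hide the pattern. We sample the cubes sparsely enough that the possible sets of such points are far fewer than the patterns. Many patterns then share one set, which we delete.

The second is that a coreset might offset its errors on one cube by errors on others. We exclude this by induction on the precision. Once the coarse cubes have been removed, a chaining bound shows that fine cubes barely interfere with one another.

Table 1 lists some estimators covered by our results. If $f$ is a squared residual $x^2$, the estimator $\psi$ at scale $\lambda$ corresponds to $\varphi(y)=\psi(\sqrt y/\lambda)$. This is concave whenever $\psi'(x)/x$ is nonincreasing.

**Table 1.** Examples of M-estimators. One universal coreset serves all of them at all scales.

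| Estimator | $\psi(x)$ | $\psi'(x)/x$ |
|---|---|---|
| $k$-means | $x^2$ | $2$ |
| $k$-median | $x$ | $1/x$ |
| Huber | $x^2$ if $x\le1$, otherwise $2x-1$ | $2\min(1,1/x)$ |
| Cauchy | $\ln(1+x^2)$ | $2/(1+x^2)$ |
| Tukey | $1-(1-x^2)_+^3$ | $6(1-x^2)_+^2$ |
| Welsch | $1-e^{-x^2}$ | $2e^{-x^2}$ |

## 4 Related Work

Table 2 shows what Theorem 4 yields from known coresets. The cited clustering constructions return input points when their auxiliary centers are chosen from the input. Their sizes do not depend on the number of input points, so they extend to weighted sets by duplication. In the other rows, weights are absorbed by rescaling.

**Table 2.** Sizes of universal coresets for $n$ points.

| Problem | Undamped coreset | Universal coreset (this paper) |
|---|---|---|
| Euclidean $k$-clustering | [3, 13, 14] | $\tilde O(\min(k^{3/2}\epsilon^{-2},k\epsilon^{-4}))\log n$ |
| $k$-clustering, doubling dimension or treewidth $t$ | [14] | $\tilde O(kt\epsilon^{-2})\log n$ |
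| Rank-$k$ subspace approximation | [11] | $\tilde O(k\epsilon^{-2})\log n$ |
| Regression in $\mathbb R^d$ | [4] | $\tilde O(d\epsilon^{-2})\log n$ |
| Sums of (unsquared) seminorms on $\mathbb R^d$ | [21] | $\tilde O(d\epsilon^{-2})\log n$ |
| $k$-clustering, $n$-point metric (Section 6) | not used | $\Theta(\epsilon^{-2}k\log^2n)$, also streaming |

**Clustering.** Feldman and Schulman [18] gave coresets for M-estimators with size exponential in $k$. Later bounds [7, 8] are polynomial in $k$. They concern one fixed loss and, in Euclidean space, grow with the dimension. Bachem, Lucic and Lattanzi [2] constructed one coreset for a range of powers of the distance. Jiang and Lou [23] reduced clustering with a prescribed number of outliers to ordinary clustering, using the metric structure.

**Regression and subspaces.** The papers [9, 26] bound robust sensitivities by subsampling until the outliers disappear. Our sampling of cubes extends this idea from single points to sets. Jambulapati, Lee, Liu and Sidford [22] obtained size nearly linear in $d$ for Huber regression, and size $d^{1+o(1)}$ for Tukey regression on a bounded range of queries. Robust subspace approximation is studied in [10], and [30] gives coresets nearly linear in $k$ for pure powers. To our knowledge, the Euclidean, subspace and regression rows of Table 2 are new even for the Tukey loss at one fixed scale.

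**General families.** The closest result without structural assumptions is by Brakensiek and Guruswami [6], who sparsify arbitrary families of $\{0,1\}$-valued functions. Up to factors polylogarithmic in $n$, it implies our theorem for the single loss $\varphi(y)=\mathbf 1[y>0]$.

**Streaming.** Recent work [15, 29] reduces the streaming overhead for a fixed objective by encoding coresets compactly. Our algorithm takes its hierarchy of buffers from quantile sketches [16, 24]. Halving by pairing nearby points appears in [27].

### 4.1 Merge and Reduce Tree

Theorem 4 accepts integer weights as multiplicities and does not increase the total weight. It can therefore be used in the merge-and-reduce tree [19], with accuracy $\Theta(\epsilon/\log n)$ in each of $O(\log n)$ buckets. In the notation of that theorem, this maintains a universal coreset on a stream with $\tilde O(A\epsilon^{-a}\log^{a+2}n)$ stored points. We claim no time bound for the reduce step.

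## 5 Universal Coreset Construction

**Theorem 4 (Main Theorem).** Fix $a\ge2$ and $\beta\ge0$, and let $A\ge1$. Suppose that for every $\gamma\in(0,1/2]$, every weighted set has a $\gamma$-coreset for $\mathcal F$ of size at most
$$s(\gamma)=A\gamma^{-a}\log^\beta(2A/\gamma).$$
For $\epsilon\in(0,1/2]$, put $S=A\epsilon^{-a}\log^{4a+9+\beta}(2A/\epsilon)$.

1. Every multiset of $n\ge2$ points of unit weight has a universal $\epsilon$-coreset of size $O(S\log n)$. Its weights are integers with sum at most $n$.
2. For each $\alpha\in(0,1]$, every weighted set has an $\epsilon$-coreset of size $O(S)$ for $\{f^\alpha:f\in\mathcal F\}$.

The implied constants depend only on $a$ and $\beta$.

The condition $a\ge2$ cannot be dropped. Least squares in $\mathbb R^d$ has exact coresets of size $O(d^2)$ by Carathéodory's theorem, while the absolute-value loss can require $\Omega_d(\epsilon^{-2(d-1)/(d+2)})$ points [5].

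Section 5.1 defines cubes. Section 5.2 shows that random signs cause little error on a set without cubes. Section 5.3 bounds the number of disjoint cubes, and Section 5.4 assembles the construction.

### 5.1 Cubes

Multiplying functions by nonnegative scalars does not affect coresets, so assume that $\mathcal F$ is closed under this operation. It then suffices to truncate at $1$.

Fix a multiset $P$ of $m\ge2$ points, treating copies as distinct, and put $L=\log m$. Let $\theta$ be $C_0(AL^{9+\beta}/m)^{1/a}$ rounded up to a power of two. Here $C_0$ is a large constant, on which the implied constants in Sections 5.1–5.3 do not depend. Assume $\theta\le1/2$. Then
$$\theta\ge1/m,\qquad A\le m,\qquad m\ge C_0^2L^9.$$

Write $\bar f=\min(f,1)$. For a power of two $W\ge1$, let
$$\mathcal F_W=\Big\{f\in\mathcal F:\sum_{i\in P}\bar f(i)\le W\Big\}.$$

A *precision* is a number $\gamma\in\{1/2,1/4,\dots,\theta\}$. At precision $\gamma$, put $u_\ell=(1+\gamma)^\ell/2$. The *label* of $x\ge0$ is $\infty$ if $x>16m$, and otherwise is the least $\ell\ge0$ with $x\le u_\ell$. There are $m^{O(1)}$ labels. A *gap* is a pair of labels $(\ell,\ell')$ with $u_\ell\le2$ and $\ell'\ge\ell+2$, where $\ell'=\infty$ is allowed.

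**Definition 5.** A *$(W,\gamma)$-cube* is a set $B\subseteq P$, with a gap $(\ell_i,\ell'_i)$ for each $i\in B$, such that every pattern $\sigma\in\{\pm1\}^B$ has a *witness* $f\in\mathcal F_W$. This means that $f(i)$ has label $\ell'_i$ when $\sigma_i=1$ and label $\ell_i$ when $\sigma_i=-1$. The cube is *pure* if the labels $\ell'_i$ are all finite or all infinite. Put
$$b(W,\gamma)=\lfloor W\theta^2/\gamma^2\rfloor+1.$$
A set $J\subseteq P$ is *$\gamma$-clean* if, for every $W$ and every precision $\gamma'\ge\gamma$, it contains no pure $(W,\gamma')$-cube of size $b(W,\gamma')$.

Subsets of cubes are cubes, subsets of clean sets are clean, and every set is $1$-clean.

Let $h(x)=\min(x,1)-\min(x,1/2)$. The next lemma adapts the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [1].

**Lemma 6.** Let $\gamma$ be a precision and let $U$ be $\gamma$-clean. Let $\mathcal G\subseteq\mathcal F_W$ be nonempty, and suppose the functions $h\circ f$, for $f\in\mathcal G$, are pairwise more than $3\gamma$ apart in $\ell_\infty(U)$. Then $\log|\mathcal G|=O(L^2W\theta^2/\gamma^2)$.

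*Proof.* Suppose $h(f'(i))-h(f(i))>3\gamma$. Let $x=\max(f(i),1/2)$, and let $\ell$ be the label of $f(i)$. Then $x<1$ and $u_\ell\le(1+\gamma)x\le2$. Moreover,
$$u_{\ell+1}\le(1+\gamma)^2x\le x+3\gamma<f'(i).$$
So the labels of any two members of $\mathcal G$ form a gap at some point of $U$. In particular, $\mathcal G$ is finite.

Let $Z=m^{O(1)}$ be the number of pairs consisting of a point of $P$ and a gap. Let $t(\mathcal G)$ count the cubes in $U$, together with their gaps, whose witnesses can be taken from $\mathcal G$. We include the empty cube. We show by induction that
$$t(\mathcal G)\ge|\mathcal G|^{1/\log(3Z)}.$$

This is clear if $|\mathcal G|=1$. Otherwise form at least $|\mathcal G|/3$ disjoint pairs of members. At least $|\mathcal G|/(3Z)$ of these pairs exhibit the same gap $(\ell,\ell')$ at the same point $i$. Let $\mathcal G'$ and $\mathcal G''$ be the members with label $\ell$ and $\ell'$ at $i$, respectively.

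The cubes of $\mathcal G'$ and of $\mathcal G''$ avoid $i$, and a cube common to both extends by $i$ to a further cube of $\mathcal G$. Hence $t(\mathcal G)\ge t(\mathcal G')+t(\mathcal G'')$, which completes the induction.

Every cube is a union of two pure cubes, so cubes in $U$ have size at most $D=2\lfloor W\theta^2/\gamma^2\rfloor$. Therefore $t(\mathcal G)\le(Z+1)^D$, and $\log|\mathcal G|\le D\log(Z+1)\log(3Z)$. ∎

### 5.2 Random Signs on Clean Sets

Let the $\xi_i$ be independent uniform signs.

**Lemma 7.** Let $U$ be $\gamma$-clean, where $\gamma$ is $1$ or a precision, and let $\mu\ge1/m$. Then
$$\mathbb E\sup\Big\{\Big|\sum_{i\in U}\xi_i\bar f(i)\Big|:f\in\mathcal F_W,\ \sum_{i\in U}\bar f(i)\le\mu\Big\}=O\big(L\gamma\mu+L^3\theta\sqrt{W\mu}\big).$$

*Proof.* Let $T\subseteq\mathbb R^U$ consist of the vectors $h\circ f$ for the functions $f$ in the supremum. Each has at most $2\mu$ nonzero coordinates, and $0\in T$.

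For $\gamma'=1,1/2,\dots,\gamma$, choose a maximal set $T_{\gamma'}\subseteq T$ that contains $0$ and has pairwise $\ell_\infty$ distances greater than $3\gamma'$. Then $T_1=\{0\}$. For $x\in T$, let $x_{\gamma'}$ be a nearest member of $T_{\gamma'}$.

A difference $x_{\gamma'}-x_{2\gamma'}$ has at most $4\mu$ nonzero coordinates, each at most $9\gamma'$ in absolute value. There are at most $N=|T_{\gamma'}||T_{2\gamma'}|$ such differences. If $N=1$, they vanish. Otherwise, the usual bound on the maximum of $N$ Rademacher sums and Lemma 6 give
$$\mathbb E\max_x|\langle\xi,x_{\gamma'}-x_{2\gamma'}\rangle|\le18\gamma'\sqrt\mu\sqrt{2\ln(2N)}=O(L\theta\sqrt{W\mu}).$$
There are $O(L)$ precisions, and $\|x-x_\gamma\|_1\le12\gamma\mu$. Thus
$$\mathbb E\sup_{x\in T}|\langle\xi,x\rangle|=O\big(\gamma\mu+L^2\theta\sqrt{W\mu}\big).\tag{1}$$

Now put $j_0=\lceil3L\rceil$ and write
$$\bar f=\sum_{j=0}^{j_0-1}2^{-j}h(2^jf)+\min(f,2^{-j_0}).$$
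The last term contributes at most $m^{-2}\le\gamma\mu$. Since $\min(2^jf,1)\le2^j\bar f$, we may apply (1) to the functions $2^jf$ with parameters $2^jW$ and $2^j\mu$. After multiplication by $2^{-j}$, each of the $j_0$ terms obeys the bound in (1). ∎

### 5.3 Bounding the Number of Cubes

This is the only place where the coreset hypothesis is used.

**Lemma 8.** Let $\gamma$ be a precision and let $J$ be $2\gamma$-clean. Any family of disjoint pure $(W,\gamma)$-cubes of size $b=b(W,\gamma)$ in $J$ covers $O(A\theta^{-a}L^{7+\beta})$ points.

*Proof.* At the cost of a factor of two, assume that the labels $\ell_i'$ are finite in all of the cubes or infinite in all of them. Let $R\ge1$ be the number of cubes, and fix a witness for each pattern of each cube. Put
$$\mu=c_1b/L^6,\qquad\pi=\mu/(16W),$$
where $c_1\le1/40$ is a small absolute constant chosen below. We have $\pi\le1$ because $b\le2W$. We have $\mu\ge1/m$ when $C_0$ is large.

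*Step 1: isolating the cubes.* Select each cube independently with probability $\pi$. Call a pattern of a selected cube *light* if its witness $f$ satisfies $\sum\bar f(i)\le\mu$, where the sum runs over the other selected cubes.

Given that the cube is selected, this sum has expectation at most $\pi W=\mu/16$. Two applications of Markov's inequality show that, with conditional probability at least $1/2$, at least $7/8$ of its patterns are light. Fix an outcome in which $R'\ge\pi R/2$ selected cubes have this property, and discard all other cubes.

The *trace* of a light pattern is the set of points in the other remaining cubes where its witness exceeds $1$. A trace has at most $\mu$ points, so there are at most $(m+1)^\mu\le2^{b/8}$ possible traces. Hence in each cube $B$, at least
$$\tfrac78\,2^{7b/8}>2^{b/2}$$
light patterns share one trace $O_B$. Since $\sum_{i\le b/10}\binom bi\le2^{b/2}$, the Sauer–Shelah lemma gives a subset of $B$ with more than $b/10$ points on which these patterns take all possible values.

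Delete the points of $\bigcup_BO_B$ from these subsets. At most $R'b/40$ points are deleted, so at least $R'/2$ subsets retain more than $b/20$ points. Reduce each of them to exactly $b'=\lceil b/20\rceil$ points, and call the results *blocks*. Their union $V$ satisfies
$$|V|\ge\pi Rb/80.\tag{2}$$
For every block $B$ and every $\sigma\in\{\pm1\}^B$, we now have a witness $f_{B,\sigma}\in\mathcal F_W$ with the prescribed labels on $B$ and with
$$f_{B,\sigma}\le1\ \text{ on }V\setminus B,\qquad\sum_{i\in V\setminus B}f_{B,\sigma}(i)\le\mu.\tag{3}$$

Put $\kappa=\gamma/1000$. In the next two steps we show that $|V|=O(L\,s(\kappa))$.

*Step 2: infinite labels.* For $i\in V$, let $f_i$ witness the pattern on its block that is positive only at $i$. Then $f_i(i)>16m$, and $f_i\le2$ elsewhere on $V$. So the other points contribute at most $f_i(i)/8$ in total.

Let $v$ be the weights of a $\frac12$-coreset of $V$ with unit weights. Testing $f_i$ gives $v(i)\le\frac32\cdot\frac98<2$ for every $i$. If $v(i)=0$, the coreset cost of $f_i$ is then at most $f_i(i)/4$, which is too small. Hence $|V|\le s(1/2)\le s(\kappa)$.

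*Step 3: finite labels.* Put $t_i=u_{\ell'_i}\ge1/2$, and define $g_{B,\sigma}(i)=f_{B,\sigma}(i)/t_i$ for $i\in V$. For $i\in B$, this value lies in $((1+\gamma)^{-1},1]$ if $\sigma_i=1$, and is at most $(1+\gamma)^{-2}$ otherwise. Therefore
$$\sigma_i\big(g_{B,\sigma}(i)-g_{B,-\sigma}(i)\big)\ge\gamma/3\qquad(i\in B).\tag{4}$$
Also, $\sum_Vg_{B,\sigma}\le b'+2\mu\le2b'$. Define a seminorm on $\mathbb R^V$ by
$$\|z\|=\frac1{b'}\max_{B,\sigma}|\langle z,g_{B,\sigma}\rangle|.$$

We first cover the sign vectors by few sets of small diameter. For $y\in\{0,1\}^V$, take a $\kappa$-coreset of $V$ with weights $y_i/t_i$, and multiply its weights by $t_i$. This gives a vector $z$ with at most $s=s(\kappa)$ nonzero coordinates, $\|y-z\|\le2\kappa$ and $\|z\|\le3$.

There are at most $(m+1)^s$ supports. For each support, the standard volume bound covers the ball of radius $3$ by $(1+6/\kappa)^s$ balls of radius $\kappa$. Substituting $\xi=2y-1$, we obtain a partition of $\{\pm1\}^V$ into $2^{O(sL)}$ classes of diameter at most $12\kappa$.

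Next we bound the interference between blocks. Put
$$\nu_B(\xi)=\max_\sigma\Big|\sum_{i\in V\setminus B}\xi_i\,g_{B,\sigma}(i)\Big|.$$
Multiplying coordinates by the numbers $1/t_i\in[0,2]$ increases the expected supremum of a Rademacher sum by a factor of at most $2$ (the contraction principle [25, Theorem 4.4]). The set $V\setminus B$ is $2\gamma$-clean, so (3) allows us to apply Lemma 7. Using $\theta\sqrt W\le\gamma\sqrt b$, we get
$$\mathbb E\,\nu_B=O\big(L\gamma\mu+L^3\gamma\sqrt{b\mu}\big)=O(\sqrt{c_1}\,\gamma b).$$
Choose $c_1$ so that this is at most $\kappa b'/20$. Call $\xi$ *typical* if $\nu_B(\xi)\le\kappa b'$ for at least $9/10$ of the blocks. By Markov's inequality, applied twice, at least half of all sign vectors are typical.

Let $\xi$ and $\xi'$ be typical vectors in the same class. At least $4/5$ of the blocks satisfy both $\nu_B(\xi)\le\kappa b'$ and $\nu_B(\xi')\le\kappa b'$. Take such a block $B$, let $\sigma=\xi|_B$, and let $\Delta$ be the number of points of $B$ where $\xi$ and $\xi'$ differ. By (4),
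$$24\kappa b'\ \ge\ \langle\xi-\xi',\,g_{B,\sigma}-g_{B,-\sigma}\rangle\ \ge\ \tfrac23\gamma\Delta-4\kappa b'.$$
Thus $\Delta\le b'/20$. In total, $\xi$ and $\xi'$ differ in at most $(\frac15+\frac1{20})|V|=|V|/4$ places.

A Hamming ball of this radius has at most $2^{0.82|V|}$ elements. Counting typical vectors gives $2^{|V|-1}\le2^{O(sL)}\,2^{0.82|V|}$, and so $|V|=O(sL)$.

*Step 4: conclusion.* By (2) and the inequality $W/b\le\gamma^2/\theta^2$,
$$Rb=O\big(L^7(\gamma/\theta)^2s(\kappa)\big)=O\big(AL^{7+\beta}\,\theta^{-2}\gamma^{2-a}\big).$$
The lemma follows because $\gamma\ge\theta$ and $a\ge2$. ∎

### 5.4 The Construction

#### 5.4.1 Overview of the construction

All weights are powers of two, and points of equal weight form a class. In each round we halve a large clean subset of every large class. The classes are disjoint, so the relative error of a round is at most the largest relative error of a class. These errors increase geometrically from round to round, and the last round dominates.

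#### 5.4.2 Proof of correctness

**Lemma 9.** Let $P$, $m$ and $\theta\le1/2$ be as in Section 5.1. Then $P$ has a universal $O(L^4\theta)$-coreset with at most $3m/4$ points, weights in $\{1,2\}$, and total weight at most $m$.

*Proof.* Start with $J=P$, and process the precisions $\gamma=1/2,\dots,\theta$ in this order. For each one, run through $W=1,2,4,\dots$ up to the first power of two that is at least $m$. Each time, remove from $J$ a maximal family of disjoint pure $(W,\gamma)$-cubes of size $b(W,\gamma)$.

Larger values of $W$ need no treatment, since $\mathcal F_W=\mathcal F$ for $W\ge m$ and $b(W,\gamma)$ is nondecreasing in $W$. So $J$ is $\gamma$-clean once $\gamma$ has been processed, and Lemma 8 applies to every removal. There are $O(L^2)$ removals, which take $O(A\theta^{-a}L^{9+\beta})$ points in total. This is at most $m/2$ when $C_0$ is large.

Consider the ratio
$$\Big|\sum_{i\in J}\xi_i\bar f(i)\Big|\Big/\sum_{i\in P}\bar f(i)$$
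for functions $f$ that do not vanish on all of $P$. If $\max_Pf<1$, rescaling $f$ to have maximum $1$ does not change the ratio. So we may assume that the denominator lies in $(W/2,W]$ for one of $O(L)$ values of $W$. For each of them, apply Lemma 7 with $U=J$, $\gamma=\theta$ and $\mu=W$. The expected supremum of the ratio is $O(L^4\theta)$.

Fix signs that attain this bound, and negate them if necessary so that $\sum_J\xi_i\le0$. Give weight $1+\xi_i$ to each $i\in J$, and weight $1$ to the other points. At least $m/4$ points receive weight zero, and the total weight does not increase. By Lemma 3, the coreset is universal. ∎

*Proof of Theorem 4.* Let $m_*=C_1S$. For any constant $c>0$, a sufficiently large $C_1$ ensures the following: for all $m\ge m_*$ we have $\theta\le1/2$, and the error in Lemma 9 is
$$O\big((A/m)^{1/a}\log^{4+(9+\beta)/a}m\big)\le c\,\epsilon\,(m_*/m)^{1/(2a)}.\tag{5}$$

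For part 1, put $K=\lfloor\log n\rfloor+1$. We maintain a weighted set whose weights are powers of two with sum at most $n$, so there are at most $K$ classes. Let $M$ be its current number of points. While $M>2Km_*$, perform a round: apply Lemma 9 to every class with at least $M/(2K)$ points.

These classes contain at least $M/2$ points, so a round multiplies $M$ by at most $7/8$. Number the rounds $i=0,1,\dots$ backwards from the last. Every class treated in round $i$ has at least $(8/7)^im_*$ points. By (5), the round has relative error at most $c\,\epsilon\,(7/8)^{i/(2a)}$.

For small $c$ these errors sum to at most $\epsilon/2$, so they compound to at most $\epsilon$. At most $2Km_*=O(S\log n)$ points remain.

For part 2, let $v$ be the current positive weights. On the current points, the family $\{v^{1/\alpha}f:f\in\mathcal F\}$ satisfies the same hypothesis as $\mathcal F$, because that hypothesis covers all weightings. Also, $vf^\alpha=(v^{1/\alpha}f)^\alpha$, and $y\mapsto y^\alpha$ is a loss. We may therefore apply Lemma 9 to this family with all points in a single class. The same iteration, with $K=1$, leaves $O(S)$ points. ∎

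## 6 Streaming Algorithm

We now turn to $k$-clustering in a metric space $(\mathcal X,d)$ with $N\ge2$ points. The stream is fixed in advance, and the algorithm can evaluate distances between stored points.

**Theorem 10.** Let $\epsilon,\delta\in(0,1)$. For a suitable $m=O(\epsilon^{-2}(k\log N+\log(n/\delta)))$, Algorithm 1 processes a stream of $n$ points while storing $O(m\log n)$ of them. With probability at least $1-\delta$, it holds a universal $\epsilon$-coreset for $k$-means after every arrival. Its amortized update time is $O(m\log^2m)$.

### 6.1 Overview of the algorithm

The algorithm keeps buffers $B_0,B_1,\dots$. The coreset is their union, and points of $B_j$ have weight $2^j$. We take $m\ge2k$ to be a multiple of $32$.

**Algorithm 1.** On the arrival of a point $p$:

1. Add $p$ to $B_0$ and set $j\leftarrow0$.
2. While $|B_j|>m$:
   - remove a closest pair $\{x,y\}$ from $B_j$, breaking ties deterministically;
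   - add one of $x$ and $y$, chosen by a fair coin, to $B_{j+1}$;
   - set $j\leftarrow j+1$.

Buffer $B_j$ receives at most $n/2^j$ points. So there are $O(\log n)$ buffers and $O(n)$ buffer operations. Eppstein [17] maintains a closest pair among $m$ objects, for an arbitrary distance function, in $O(m)$ space and $O(m\log^2m)$ amortized time per operation. This gives the space and time bounds.

### 6.2 Proof of correctness

**Lemma 11.** Fix a prefix $P$ of the stream, a set $C$ of at most $k$ centers, and $r>0$. Let $g(p)=\min(d(p,C),r)^2$ and $Z=\sum_Pg$. The coreset cost of $g$ after this prefix is within $\epsilon Z$ of $Z$, except with probability at most $ne^{-m/4}+2e^{-\epsilon^2m/1024}$.

*Proof.* We may assume $Z>0$. Let $P_j$ be the sequence of points that have entered $B_j$, and let $Z_j=2^j\sum_{P_j}g$. The coins below level $j$ determine $P_j$ and all pairs removed from $B_j$. The error added at level $j$ is
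$$E_j=\sum_{\{x,y\}}\pm2^j\big(g(x)-g(y)\big),$$
where the signs are independent given those coins. The total error is $\sum_jE_j$, and $Z_j\le Z+\sum_{i<j}E_i$.

Let $T_j$ consist of the $m2^j/16$ points of $P$ with the largest values of $g$, and let $\tau_j$ be the smallest of these values. If $P$ has fewer points, put $T_j=P$ and $\tau_j=0$. Points with ranks in $(m2^j/32,\,m2^j/16]$ have $g\ge\tau_j$, and these intervals are disjoint. Hence
$$\sum_j2^j\tau_j\le32Z/m.\tag{6}$$

Let $G_j$ be the event that $|P_j\cap T_j|\le m/2$. Considering each pair separately shows that, for $\lambda\ge0$,
$$\mathbb E\big[(1+\lambda)^{|P_{i+1}\cap T_j|}\mid P_i\big]\le(1+\lambda/2)^{|P_i\cap T_j|}.$$
Iterating gives $\mathbb E\,2^{|P_j\cap T_j|}\le(1+2^{-j})^{|T_j|}\le e^{m/16}$. So $G_j$ fails with probability at most $e^{-m/4}$.

Suppose a pair $\{x,y\}$ at distance $\rho$ is removed from $B_j$. At that moment, $m+1$ points of $P_j$ are pairwise at least $\rho$ apart. Each center is closer than $\rho/2$ to at most one of them. So more than $m/2$ of them have $g\ge\min(\rho,r)^2/4$.

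On $G_j$, one of these points lies outside $T_j$, and therefore $\min(\rho,r)^2\le4\tau_j$. Since $|\sqrt{g(x)}-\sqrt{g(y)}|\le\min(\rho,r)$, we obtain
$$\big(g(x)-g(y)\big)^2\le8\tau_j\big(g(x)+g(y)\big).$$
Thus, on $G_j$, the squared coefficients of $E_j$ sum to at most $8\cdot2^j\tau_jZ_j$.

Let $E'_j=E_j$ if $G_j$ holds and $Z_j\le2Z$, and let $E'_j=0$ otherwise. This condition is determined by the coins below level $j$. So $E_j'$ is conditionally subgaussian with variance parameter $16\cdot2^j\tau_jZ$. By (6), these parameters sum to at most $512Z^2/m$.

By the maximal form of Azuma's inequality, all partial sums of the $E'_j$ are at most $\epsilon Z$ in absolute value, except with probability $2e^{-\epsilon^2m/1024}$. If this holds together with every $G_j$, induction on $j$ gives $Z_j\le2Z$ and $E'_j=E_j$. At most $n$ levels can receive points, so a union bound finishes the proof. ∎

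*Proof of Theorem 10.* For a fixed prefix and a fixed $C$, both the true cost and the coreset cost are piecewise linear in $r^2$. They vanish at $0$, have breakpoints only at the values $d(p,C)^2$, and are constant after the last breakpoint. So it suffices to check $n$ values of $r$. Apply Lemma 11 to at most $n^2N^k$ triples $(P,C,r)$, and then apply Lemma 3. ∎

### 6.3 Lower bound

The construction combines gadgets in the style of [12] with geometrically growing multiplicities.

**Theorem 12.** Let $k\ge2$, $\epsilon\le1/300$ and $n\ge(k/\epsilon)^{C}$, where $C$ is a sufficiently large constant. There is a metric space with at most $n$ points, and a multiset $P$ of at most $n$ points in it, with the following property. Every $\epsilon$-coreset of $P$ for Huber $k$-clustering at all scales has $\Omega(\epsilon^{-2}k\log^2n)$ points.

*Proof.* Put $t=\lfloor(\log n)/20\rfloor$, $q=\lfloor(300\epsilon)^{-2}\rfloor$ and $D=2tq$.

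Suppose $e\in\mathbb R^D$ has at least $D/2$ coordinates equal to $-1$, and let $\sigma\in\{\pm1\}^D$ be uniform. Split $D/2$ of these coordinates into $t$ groups of size $q$. By the Paley–Zygmund inequality and symmetry, each group contributes at least $\sqrt q/2$ to $\langle e,\sigma\rangle$ with probability at least $1/11$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. Hence
$$\langle e,\sigma\rangle\ge D/(4\sqrt q)\tag{7}$$
with probability at least $11^{-t}/2$.

Halfspaces in $\mathbb R^D$ have VC dimension $D+1$. By the net theorem of Haussler and Welzl [20], some set of $O((D/\eta)\log(D/\eta))$ sign vectors meets every halfspace of probability at least $\eta$. We thus obtain a set $\Sigma=-\Sigma$ of $O(D^2\,11^t)$ sign vectors that contains a solution of (7) for every such $e$.

The space consists of a hub $o$ and, for each level $j=0,\dots,t-1$, of $k-1$ gadgets. A gadget has $D$ clients and one probe for each $\sigma\in\Sigma$. With $\lambda_j=4^{-j}$, the distances at level $j$ are as follows.

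- Client $i$ and probe $\sigma$ of the same gadget are at distance $\lambda_j\sqrt{(3+\sigma_i)/2}$.
- All other distances among $o$ and the points of one gadget equal $2\lambda_j$.
- Distances between different gadgets are measured through $o$.

Within a gadget together with $o$, all distances lie in $[\lambda_j,2\lambda_j]$, so this is a metric. The multiset $P$ contains $8^j$ copies of each client at level $j$. Both the space and $P$ have at most $n$ points.

Fix $j$. Use the Huber loss with threshold $r=2\lambda_j$, which equals $x^2$ for $x\le r$ and $2rx-r^2$ otherwise. Choose as centers the hub and one probe from each gadget at level $j$. Clients at other levels are served by the hub. Including its multiplicity, a client at level $i$ costs at most
$$8\cdot2^i4^{-j}\ \text{ if }i<j,\qquad2\cdot2^{-j}\ \text{ if }i=j,\qquad4\cdot2^{-i}\ \text{ if }i>j.$$
The total cost is therefore at most $14(k-1)D\,2^{-j}$.

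Let $v$ be the weights of a coreset, with copies of a client combined. For each gadget at level $j$, define $e\in\mathbb R^D$ by $e_i=v(i)/8^j-1$. Replacing every chosen probe $\sigma$ by $-\sigma$ decreases the signed error of the coreset by $2^{-j}\sum\langle e,\sigma\rangle$, where the sum runs over these gadgets. So every choice of probes satisfies
$$\sum\langle e,\sigma\rangle\le28\epsilon(k-1)D.$$

Suppose the coreset contains fewer than $(k-1)D/4$ clients of level $j$. Then at least half of the gadgets miss at least half of their clients. Choose probes satisfying (7) in those gadgets, and probes with $\langle e,\sigma\rangle\ge0$ in the others. The sum is at least
$$\frac{(k-1)D}{8\sqrt q}>28\epsilon(k-1)D,$$
a contradiction. Summing over the levels, the coreset has at least $t(k-1)D/4=\Omega(\epsilon^{-2}k\log^2n)$ points. ∎

## References

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
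2. O. Bachem, M. Lucic, and S. Lattanzi. One-shot coresets: The case of $k$-clustering. *AISTATS*, 2018.
3. N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, and C. Schwiegelshohn. Sensitivity sampling for $k$-means: Worst case and stability optimal coreset bounds. *FOCS*, 2024.
4. J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.
5. J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
6. J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.
7. V. Braverman, D. Feldman, H. Lang, and D. Rus. Streaming coreset constructions for M-estimators. *APPROX/RANDOM*, 2019.
8. V. Braverman, D. Feldman, H. Lang, A. Statman, and S. Zhou. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.
9. K. Clarkson, R. Wang, and D. Woodruff. Dimensionality reduction for Tukey regression. *ICML*, 2019.
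10. K. Clarkson and D. Woodruff. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015.
11. M. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
12. V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.
13. V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, and O. A. Sheikh-Omar. Improved coresets for Euclidean $k$-means. *NeurIPS*, 2022.
14. V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
15. V. Cohen-Addad, L. Wang, D. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229.
16. G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. *PODS*, 2021.
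17. D. Eppstein. Fast hierarchical clustering and other applications of dynamic closest pairs. *ACM J. Exp. Algorithmics*, 2000.
18. D. Feldman and L. Schulman. Data reduction for weighted and outlier-resistant clustering. *SODA*, 2012.
19. S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *STOC*, 2004.
20. D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
21. A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023.
22. A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.
23. S. H.-C. Jiang and J. Lou. Coresets for robust clustering via black-box reductions to vanilla case. arXiv:2502.07669.
24. Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.
25. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
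26. C. Musco, C. Musco, D. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.
27. J. M. Phillips. $\epsilon$-samples for kernels. *SODA*, 2013.
28. M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 1990.
29. L. Wang, D. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.
30. D. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. *FOCS*, 2025.
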